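# The Worst-Case Cost of Sparse Interference in Data Recovery from Gaussian Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract**—A receiver takes $M$ complex Gaussian measurements of $K_S$-sparse data of length $N_S$ in unit Gaussian noise. The measurements are also corrupted by a combination of $K_I$ unknown columns of a known dictionary with $N_I$ columns. The dictionary and the interference amplitudes are arbitrary, but independent of the data matrix and the noise. We assume sublinear sparsity and bounded support entropy per measurement. We show that the smallest squared data error that can be guaranteed with high probability is asymptotically
$$M\,(N_I/K_I)^{K_I/M}\big[(N_S/K_S)^{K_S/M}-1\big].$$
Thus the worst sparse interference multiplies the noise power by $(N_I/K_I)^{K_I/M}$, even though its power is unlimited and it need not be identifiable. A reweighted likelihood estimator, based on exhaustive search, meets this bound for every dictionary. For a Gaussian dictionary no estimator does better. We also identify regimes in which sparse maximum likelihood estimation (MLE), and exact alternating optimization (AO) started from zero, miss the bound by an unbounded factor.

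**Index Terms**—Compressive sensing, Interference mitigation, Minimax estimation

## I. INTRODUCTION

A receiver often observes sparse data together with sparse interference. Liu, Lau and Kong [1] proposed to estimate both by a sparse MLE with *individual sparsity levels*, and to compute it by AO. Their error bound for the data comes from a bound for the pair, which requires a restricted isometry property (RIP) of the joint measurement matrix. However, the receiver wants only the data. The interference dictionary is not under its control, and may be so coherent that the interference coefficients cannot be recovered. This raises the following question: *how much does interference cost in data accuracy when its sparsity is the only restriction on it?*

In this paper, we answer this question asymptotically for a Gaussian data matrix, in the sublinear regime of Section II. The worst-case cost is a factor $e^{R_I}$ in noise power, where $R_I=(K_I/M)\log(N_I/K_I)$. This is 3 dB for each bit per measurement in the description of the interference support. The result is information-theoretic, and we do not give an efficient algorithm.

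Earlier guarantees restrict the interference in further ways. They assume a known support [2], small coherence [3], an RIP in levels [1], [4], or a convex penalty with small descent cones [5]. Without interference, minimax rates are given in [6], and sharp constants for $K_S\log(N_S/K_S)=o(M)$ in [7], [8]. The all-or-nothing threshold for binary data is given in [9]. Our contribution is the interference factor and its validity for every dictionary. Its closest precursor is the analysis in [10] of an interferer that uses a random Gaussian codebook of known power. Minimizing the achievable rate there over that power produces the same factor.

There is a geometric reason to expect this factor in general. Interference plus noise lies in a union of about $e^{MR_I}$ thin tubes. Locally, this set has at most about the volume of a ball of squared radius $Me^{R_I}$. The entropy power inequality suggests that it is no more harmful than Gaussian noise filling that ball. Two obstacles stand between this heuristic and a proof.

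- **No Distribution for the Interference:** Entropy inequalities concern averages. We need one decoding metric that works at every point of a set of infinite volume.
- **Two Different Scales:** The entropy of the data may be far smaller than $M$. Estimates that lose a factor $e^{o(M)}$ are then too coarse.

We first prove a norm bound for Gaussian smoothing on the union of tubes. We then convert it into a pointwise bound for a reweighted likelihood. For the converse, we show that knowing a Gaussian interference dictionary can be almost useless to the receiver. Finally, we compare the optimum with the two receivers of [1].

*Notations:* Logarithms are natural, and $\|\cdot\|$ is the Euclidean norm. For functions on $\mathbb C^M$, $\|\cdot\|_p$ is the Lebesgue norm. The vector $x_U$ agrees with $x$ on $U$ and is zero elsewhere. The density of $\mathcal{CN}(0,tI_M)$ is $\gamma_t(v)=(\pi t)^{-M}e^{-\|v\|^2/t}$, and $g$ denotes an independent $\mathcal{CN}(0,I_M)$ vector. A *Gaussian matrix* has i.i.d. $\mathcal{CN}(0,1/M)$ entries. We write $h$ for differential entropy, $I(\cdot\,;\cdot)$ for mutual information, and "w.h.p." for "with probability tending to one". The constants $c,C>0$ depend only on fixed parameters.

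## II. SYSTEM MODEL

As in [1], the received signal is
$$y=\Phi_Sx_S+\Phi_Ix_I+n\in\mathbb C^M. \tag{1}$$
For $\ell\in\{S,I\}$, the vector $x_\ell$ belongs to $\Sigma_\ell=\{z\in\mathbb C^{N_\ell}:\|z\|_0\le K_\ell\}$, where $K_\ell\ge1$. The matrix $\Phi_S$ is Gaussian, and $n\sim\mathcal{CN}(0,I_M)$ is independent of it. The triple $(\Phi_I,x_S,x_I)$ is arbitrary but independent of $(\Phi_S,n)$. There is no power constraint. The receiver knows $\Phi_S,\Phi_I,K_S,K_I$.

Put
$$L_\ell=\log(N_\ell/K_\ell),\qquad H_\ell=K_\ell L_\ell,\qquad R_\ell=H_\ell/M .$$
Throughout the paper,
$$M\to\infty,\qquad L_S,L_I\to\infty,\qquad R_S,R_I\le\bar R \tag{2}$$
for an arbitrary constant $\bar R$. In particular, $K_\ell=o(H_\ell)$ and $K_\ell=o(M)$. Either rate may tend to zero. We will use the bound $\binom{N_\ell}{k}\le e^{kL_\ell+K_\ell}$ for $k\le K_\ell$.

**Definition 1** (Achievable Error). A sequence $E_M$ is achievable if some estimator $\hat x_S(y,\Phi_S,\Phi_I)$ satisfies
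$$\sup_{\Phi_I,x_S,x_I}\Pr\big(\|\hat x_S-x_S\|^2>E_M\big)\to0 .$$

Define
$$\mathcal E=Me^{R_I}\big(e^{R_S}-1\big), \tag{3}$$
so that $H_S\le\mathcal E\le CH_S$. Theorems 1 and 2 show that, for every fixed $\epsilon\in(0,1)$, the error $(1+\epsilon)\mathcal E$ is achievable and $(1-\epsilon)\mathcal E$ is not.

## III. A SINGLE SPARSE VECTOR: A GAUSSIAN NOISE VIEW

We begin with a single sparse vector whose power is too low for decoding. Its noisy measurements then resemble Gaussian noise. This phenomenon is known for binary regression [9]. We prove the version needed here, which will be applied once to the interference and once to the data.

**Lemma 1** (A Weak Sparse Vector). *Let $N,K,L,H$ obey (2). Let $T$ be a uniformly random $K$-subset of $\{1,\dots,N\}$, and let $x=\sqrt{MP/K}\,\mathbf 1_T$. Let $v=\Phi x+\sqrt\nu g$ with $\Phi$ Gaussian. Suppose that*
$$M\log(1+P/\nu)\le(1-\alpha)H$$
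*for a fixed $\alpha\in[0,1)$. Then:*

1. *$I(v;\Phi)=o(H)$.*
2. *If $\alpha>0$ and $a\in(0,1)$ is fixed, then w.h.p. the posterior given $(\Phi,v)$ assigns mass at most $e^{-a\alpha H/2}$ to $\{T':|T'\cap T|\ge aK\}$.*

*Proof:* For $U\subseteq T$, put $b=|U|/K$, $\nu_U=\nu+(1-b)P$ and
$$\iota_U=\log\frac{\gamma_{\nu_U}(v-\Phi x_U)}{\gamma_{\nu+P}(v)} .$$
By convexity in $b$, we have $\mathbb E\iota_U=M\log\frac{\nu+P}{\nu_U}\le b(1-\alpha)H$. Moreover,
$$\iota_U-\mathbb E\iota_U=\frac{\|v\|^2}{\nu+P}-\frac{\|v-\Phi x_U\|^2}{\nu_U}.$$
This is a sum of $M$ independent complex Gaussian quadratic forms with eigenvalues $\pm\beta$, where $\beta^2=bP/(\nu+P)\le H/M$. Its moment generating function at $L^{-1/2}$ is $(1-\beta^2/L)^{-M}\le e^{2K}$ for large $M$. Hence the nonnegative variable $\Xi=\max_U(\iota_U-\mathbb E\iota_U)$ satisfies $\mathbb E\Xi\le3K\sqrt L=o(H)$.

Let $x'$ be the signal with support $T'$, and define
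$$Z_a=\binom NK^{-1}\sum_{|T'\cap T|\ge aK}\frac{\gamma_\nu(v-\Phi x')}{\gamma_{\nu+P}(v)} .$$
Let $\mathbb E'$ average over the columns outside $T$. A summand with $T'\cap T=U$ has $\mathbb E'$-mean $e^{\iota_U}$. The fraction of supports containing $U$ is at most $(K/N)^{|U|}=e^{-bH}$. Therefore
$$\mathbb E'Z_a\le2^Ke^{\Xi-a\alpha H}. \tag{4}$$

The marginal density of $v$ is $\gamma_{\nu+P}$. Jensen's inequality thus gives $I(v;\Phi)=\mathbb E\log Z_0\le K+\mathbb E\Xi=o(H)$. The posterior mass in part 2 is $Z_a/Z_0$, and $\mathbb E[1/Z_0]=1$. Part 2 follows from (4) and Markov's inequality, applied to $\Xi$, $Z_a$ and $1/Z_0$. ∎

## IV. DATA RECOVERY UNDER ARBITRARY SPARSE INTERFERENCE

### A. A Reweighted Likelihood

Fix $\sigma\in(0,1/4)$, and put $p=1/\sigma$, $p'=1/(1-\sigma)$ and $\tau=(1+4\sigma)e^{R_I}$. Define
$$A=\{w\in\mathbb C^M:\operatorname{dist}(w,\Phi_I\Sigma_I)^2\le(1+\sigma)M\}.$$
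The vector $\Phi_Ix_I+n$ lies in $A$ with probability at least $1-e^{-cM}$.

We use the sharp Young inequality [11], [12]. For positive $\theta_1,\theta_2,\theta_3$ with sum one, and nonnegative functions on $\mathbb C^M$, it states that
$$\int f_1\,(f_2*f_3)\le\prod_{k=1}^3\left(\frac{\theta_k^{\theta_k}}{(1-\theta_k)^{1-\theta_k}}\right)^{M}\|f_k\|_{1/(1-\theta_k)}. \tag{5}$$
Its connection with entropy power is due to Lieb [13].

**Lemma 2** (Gaussian Smoothing on a Union of Tubes). *For all large $M$, every $\Phi_I$, every $t>0$ and every $f\ge0$,*
$$\|\mathbf 1_A(\gamma_t*f)\|_p\le2(1+t/\tau)^{-\sigma(1-2\sigma)M}\|f\|_p .$$

*Proof:* We first treat sets of finite volume. Let $\varphi\ge0$ be supported on a set of volume at most $(\pi e\tau_0)^M$. Apply (5) to $\varphi,\gamma_t,f$ with
$$(\theta_1,\theta_2,\theta_3)=(\sigma(1-\mu),\ \sigma\mu,\ 1-\sigma),\qquad 0<\mu<1.$$
Hölder's inequality and direct integration give
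$$\|\varphi\|_{1/(1-\theta_1)}\le(\pi e\tau_0)^{\theta_2M}\|\varphi\|_{p'},\qquad \|\gamma_t\|_{1/(1-\theta_2)}=\big[(\pi t)^{-\theta_2}(1-\theta_2)^{1-\theta_2}\big]^M .$$
Bounding the derivative of $(1-s)\log(1-s)$ on $[\theta_1,\sigma]$ gives
$$\frac{(1-\sigma)^{1-\sigma}}{(1-\theta_1)^{1-\theta_1}}\le\big(e(1-\sigma)\big)^{-\theta_2}.$$
With $u_0=(1-\sigma)t/\tau_0$, the total constant is therefore at most $[\mu^\mu(1-\mu)^{1-\mu}u_0^{-\mu}]^{\sigma M}$. The choice $\mu=u_0/(1+u_0)$ yields
$$\int\varphi\,(\gamma_t*f)\le\Big(1+\frac{(1-\sigma)t}{\tau_0}\Big)^{-\sigma M}\|\varphi\|_{p'}\|f\|_p. \tag{6}$$

Next we bound the local volume of $A$. Put $u=t/\tau$, $\kappa=K_I/M$ and $W=(\tau+t)/\sigma$. Let $B_\zeta$ be the ball with center $\zeta$ and squared radius $2WM$. The set $\Phi_I\Sigma_I$ is covered by $\binom{N_I}{K_I}$ subspaces of dimension $K_I$. A ball of radius $r$ in $\mathbb C^m$ has volume at most $(\pi er^2/m)^m$. Hence
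$$\operatorname{vol}(A\cap B_\zeta)\le\binom{N_I}{K_I}\Big(\frac{2\pi eW}{\kappa}\Big)^{K_I}\Big(\frac{\pi e(1+\sigma)}{1-\kappa}\Big)^{M-K_I}.$$
The $M$-th root of the right side is at most $\pi e(1+\sigma+o(1))e^{R_I}(1+u)^\kappa$, uniformly in $t$. Since $1+\sigma<(1-\sigma)(1+4\sigma)$, we may use (6) on $A\cap B_\zeta$ with $\tau_0=(1-\sigma)\tau(1+u)^\kappa$.

Finally we combine the local bounds. Let $\omega(v)=e^{-\|v\|^2/W}$, and define $t'\ge t$ by $1/t'=1/t-\sigma/W$. Then
$$\gamma_t=(t'/t)^M\gamma_{t'}\,\omega^\sigma,\qquad \frac t{t'}=1-\frac{\sigma^2u}{1+u}\ge(1+u)^{-\sigma^2}, \tag{7}$$
where the last step is Bernoulli's inequality. For $\varphi\ge0$ supported on $A$, set
$$\varphi_\zeta=\varphi\,\mathbf 1_{B_\zeta}\,\omega(\cdot-\zeta)^{1-\sigma},\qquad f_\zeta=f\,\omega(\cdot-\zeta)^\sigma .$$
Since $1+u(1+u)^{-\kappa}\ge(1+u)^{1-\kappa}$, inequality (6) gives
$$\int\varphi_\zeta\,(\gamma_{t'}*f_\zeta)\le(1+u)^{-\sigma(1-\kappa)M}\|\varphi_\zeta\|_{p'}\|f_\zeta\|_p .$$
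Integrate over $\zeta$. By Hölder's inequality, the product of norms integrates to at most $(\pi W)^M\|\varphi\|_{p'}\|f\|_p$. On the left, the kernel $\gamma_{t'}(v)$ is multiplied by
$$\int_{B_0}\omega(b)^{1-\sigma}\omega(b+v)^\sigma db=\omega(v)^\sigma\int_{B_0}\omega(b)\cosh\frac{2\sigma\operatorname{Re}\langle b,v\rangle}{W}\,db\ \ge\ \tfrac12(\pi W)^M\omega(v)^\sigma .$$
Here we used the symmetry of $B_0$ and Markov's inequality. Together with (7), this shows that
$$\int\varphi\,(\gamma_t*f)\le2(1+u)^{-\sigma(1-\kappa-\sigma)M}\|\varphi\|_{p'}\|f\|_p .$$
For large $M$ we have $\kappa\le\sigma$, and the lemma follows by duality. ∎

For an integer $j\ge0$, write
$$G_jf=\gamma_{j/M}*f\quad(G_0f=f),\qquad \psi(j)=M\log\Big(1+\frac j{M\tau}\Big).$$
The next lemma makes Lemma 2 pointwise, using the iteration of Rubio de Francia [14].

**Lemma 3** (Reweighted Likelihood). *For all large $M$ and every $\Phi_I$, there is an integrable function $Q:\mathbb C^M\to(0,\infty]$ such that, for all $j\ge1$,*
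$$G_jQ\le(1+j)^2Q\quad\text{on }\mathbb C^M, \tag{8}$$
$$G_j(Q^\sigma)\le4(1+j)^2e^{-\sigma(1-2\sigma)\psi(j)}Q^\sigma\quad\text{on }A. \tag{9}$$

*Proof:* Put $\lambda_j=2e^{-\sigma(1-2\sigma)\psi(j)}$. For $f\ge0$, define
$$\mathcal Sf=\Big(\sum_{j\ge0}\frac{G_j(f^p)}{(1+j)^2}\Big)^{1/p},\qquad \mathcal Vf=\mathbf 1_A\sum_{j\ge1}\frac{G_j(\mathcal Sf)}{(1+j)^2\lambda_j}.$$
Both maps are positively homogeneous. By Minkowski's inequality, both are countably subadditive at each point. Also $\mathcal Sf\ge f$, and Lemma 2 gives
$$\|\mathcal Vf\|_p\le(\pi^2/6-1)(\pi^2/6)^\sigma\|f\|_p\le\|f\|_p .$$
Set
$$f_*=\sum_{k\ge0}2^{-k}\mathcal V^k\gamma_1,\qquad Q=(\mathcal Sf_*)^p. \tag{10}$$
Then $f_*\in L^p$, so $Q$ is integrable. At every point, $\mathcal Vf_*\le2f_*\le2Q^\sigma$. Keeping one term of $\mathcal Vf_*$ gives (9). Inequality (8) follows from $G_jG_l=G_{j+l}$ and $1+j+l\le(1+j)(1+l)$. ∎

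The two inequalities have different roles. By (9), a data error typically lowers the likelihood, whatever the interference is. By (8), spurious data entries cannot raise it by much on average.

### B. An Estimator that Attains $\mathcal E$

Let $\mathcal Z$ be the set of vectors in $\Sigma_S$ whose entries have integer real and imaginary parts.

*Algorithm RW-SMLE* (reweighted sparse MLE):

**Step 1:** Form $Q$ from $\Phi_I$ by (10).

**Step 2:** Output a maximizer $\hat x_S$ over $z\in\mathcal Z$ of
$$\Gamma(z)=\log Q(y-\Phi_Sz)-(1+\sigma)L_S\|z\|_0 .$$
Break ties in a fixed order, and output $0$ if there is no maximizer.

Each $y-\Phi_Sz$ has a density, so all the scores are almost surely finite.

**Theorem 1** (Error Bound for Every Dictionary). *Assume (1) and (2), and fix $\epsilon\in(0,1)$. There are $\sigma,c>0$ such that the following holds for all large $M$ and all $\Phi_I,x_S,x_I$. With probability at least $1-e^{-cH_S}$, Algorithm RW-SMLE satisfies*
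$$\|\hat x_S-x_S\|^2\le(1+\epsilon)\mathcal E .$$
*If every nonzero entry of $x_S$ has squared modulus at least $(1+\epsilon)\mathcal E/K_S$, the bound improves to $\epsilon\mathcal E$.*

*Proof:* Drop the subscript $S$ from $\Phi,N,K,L,H$, and let $\eta=\epsilon/2$. Suppose first that the data vector is some $x\in\mathcal Z$, with support $T$. Condition on $w=\Phi_Ix_I+n\in A$. This excludes probability at most $e^{-cM}$ and leaves $\Phi$ Gaussian.

For $z\in\mathcal Z$, let $j=\|z-x\|^2$, which is an integer. Let $k$ be the number of nonzero entries of $z$ outside $T$. Put $\chi(j)=K\log(9(1+j/K))$. Comparison with the volume of a ball of radius $\sqrt j+\sqrt K$ shows that at most $e^{2\chi(j)}$ points of $\mathbb Z^{4K}$ have squared norm $j$. Hence at most $e^{kL+3\chi(j)}$ candidates have a given pair $(j,k)$. Also, $K+1$ and $1+j$ are at most $e^{\chi(j)}$.

We claim that, uniformly for $j\ge\eta H$,
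$$\psi(j)\ge cH,\qquad\chi(j)=o(\psi(j)). \tag{11}$$
The first bound follows from $H=O(M)$. If $j\le M\tau$, the second follows from $\psi(j)\ge j/(2\tau)$ and
$$\chi(j)/j\le\log(9(1+\eta L))/(\eta L)\to0.$$
If $j>M\tau$, it follows from $\psi(j)\ge M\log2$ and
$$\chi(j)\le K\log(9M\tau/K)+(K/M)\psi(j).$$

We divide the candidates with $j\ge\eta H$ into two classes.

*Class 1: $kL\le\sigma^2\psi(j)/2$.* We use a fractional moment bound, as in [15]. The vector $y-\Phi z$ is $w$ plus Gaussian noise of variance $j/M$. By (9) and Markov's inequality, the bound
$$\log Q(y-\Phi z)<\log Q(w)-(1-3\sigma)\psi(j) \tag{12}$$
fails with probability at most $4(1+j)^2e^{-\sigma^2\psi(j)}$. By (11), the probability that it fails for some member of the class is at most
$$\sum_{j\ge\eta H}4(1+j)^{-2}e^{8\chi(j)-\sigma^2\psi(j)/2}\le e^{-cH}.$$

*Class 2: $kL>\sigma^2\psi(j)/2$.* This class is finite, because $kL\le H$. Condition also on the columns indexed by $T$. By (8), the conditional mean of $Q(y-\Phi z)$ is at most $(1+j)^2Q(y-\Phi z_T)$. Thus
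$$\Pr\big(\Gamma(z)\ge\Gamma(z_T)\big)\le(1+j)^2e^{-(1+\sigma)kL}.$$
The probability that this occurs for some member of the class is at most
$$\sum_{j\ge\eta H}(1+j)^{-2}e^{8\chi(j)-\sigma^3\psi(j)/2}\le e^{-cH}.$$

Suppose that neither exceptional event occurs. By (12), all but finitely many candidates score below $x$, so a maximizer $\hat x_S$ exists. It is not in Class 2. Let $m$ be the number of indices in $T$ at which $\hat x_S$ vanishes. If $\hat x_S$ is in Class 1, then (12) and $\Gamma(\hat x_S)\ge\Gamma(x)$ give
$$\psi(j)\le\beta Lm,\qquad\beta=\frac{1+\sigma}{1-3\sigma}.$$
By convexity of the exponential, $j\le(m/K)M\tau(e^{\beta R_S}-1)$. Since
$$\frac{e^{\beta R_S}-1}{e^{R_S}-1}\le\beta e^{(\beta-1)\bar R},$$
a sufficiently small $\sigma$ gives, with probability at least $1-e^{-cH}$,
$$\|\hat x_S-x\|^2\le\max\Big\{\eta H,\ \Big(1+\frac\epsilon4\Big)\frac mK\,\mathcal E\Big\}. \tag{13}$$

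For general $x_S$, round it to $x\in\mathcal Z$, so that $\|x_S-x\|^2\le K/2=o(\mathcal E)$. Consider the likelihood ratio of $(\Phi,y)$ under $x_S$ against $x$. Its second moment under $x$ is
$$\mathbb Ee^{2\|\Phi(x_S-x)\|^2}\le(1-K/M)^{-M}=e^{o(H)} .$$
By the Cauchy–Schwarz inequality, (13) also holds under $x_S$, with a smaller $c$. This proves the first claim.

Under the amplitude condition, $\mathcal E/K\to\infty$ implies that each nonzero entry of $x$ has squared modulus at least $(1+\epsilon/2)\mathcal E/K$. Hence $\|\hat x_S-x\|^2\ge(1+\epsilon/2)(m/K)\mathcal E$. Then (13) forces $\|\hat x_S-x\|^2\le\eta H\le\epsilon\mathcal E/2$, which proves the second claim. ∎

*Remark 1.* If $R_I\to0$, the bound is asymptotically the one for noise alone. This holds for every dictionary and every interference power.

### C. A Matching Lower Bound

**Theorem 2** (Converse for a Gaussian Dictionary). *Assume (1) and (2), and fix $\epsilon,\delta\in(0,1)$. Let $\Phi_I$ be Gaussian. Let each $x_\ell$ have a uniformly random support of size $K_\ell$ and equal positive entries on it, with*
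$$\|x_S\|^2=(1-\epsilon)\mathcal E,\qquad\|x_I\|^2=(1-\epsilon/2)M(e^{R_I}-1).$$
*Let $\Phi_I,x_S,x_I$ be independent. Then every estimator satisfies $\|\hat x_S-x_S\|^2>(1-\delta)\|x_S\|^2$ w.h.p.*

*Proof:* Put $P_\ell=\|x_\ell\|^2/M$ and $t_0=1-\epsilon/2$. We first show that knowledge of $\Phi_I$ helps very little. Define
$$\bar h(t)=h(\Phi_Ix_I+\sqrt t g\mid\Phi_I),$$
$$\Delta(t)=I(\Phi_Ix_I+\sqrt tg;\Phi_I)=M\log\big(\pi e(P_I+t)\big)-\bar h(t).$$
The function $\Delta$ is nonnegative and nonincreasing. Part 1 of Lemma 1 gives $\Delta(t_0)=o(M)$. Differential entropy is concave in the variance of added Gaussian noise [16], so $\bar h$ is concave. For $t\ge1$ and $0<s\le\epsilon/2$, its right derivative therefore satisfies
$$\bar h'(t)\le\frac{\bar h(t)-\bar h(t-s)}s\le\frac M{P_I+t-s}+\frac{\Delta(t_0)}s .$$
Thus $-\Delta'(t)\le2sM+\Delta(t_0)/s$. Since $s$ is arbitrary, $-\Delta'(t)=o(M)$ uniformly for $t\ge1$.

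By independence, $I(x_S,y;\Phi_I\mid\Phi_S)=\Delta(1)$ and
$$I(y;\Phi_I\mid\Phi_S)\ge I(y;\Phi_I)=\Delta(1+P_S).$$
The chain rule now gives
$$I(x_S;\Phi_I\mid\Phi_S,y)\le\Delta(1)-\Delta(1+P_S)=o(MP_S)=o(H_S). \tag{14}$$

To a receiver that does not know $\Phi_I$, interference plus noise is exactly Gaussian, with variance $\nu=1+P_I\ge t_0e^{R_I}$. We have
$$P_S/\nu\le\frac{1-\epsilon}{t_0}(e^{R_S}-1).$$
As $R_S\le\bar R$, Lemma 1 applies to the data with some fixed $\alpha>0$. Let $T$ be the data support, let $\mu$ be its posterior given $(\Phi_S,y)$, and let $a=\delta/2$. Then the event
$$\mathcal G=\big\{\mu(\{T':|T'\cap T|\ge aK_S\})\le e^{-a\alpha H_S/2}\big\}$$
holds w.h.p.

Let $\xi$ be the data amplitude, and let $\Lambda=\{k:|\hat x_S(k)|\ge\delta\xi/4\}$. Each index of $T\setminus\Lambda$ contributes at least $(1-\delta/2)\xi^2$ to the squared error. Each index of $\Lambda\setminus T$ contributes at least $\delta^2\xi^2/16$. A squared error of at most $(1-\delta)K_S\xi^2$ therefore implies
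$$|\Lambda\cap T|\ge aK_S,\qquad|\Lambda|\le(1+16/\delta^2)K_S. \tag{15}$$

Let $\mathcal B$ be the event that both $\mathcal G$ and (15) hold. Let $\mathbb P$ be the true law of $(T,\Phi_S,\Phi_I,y)$, and let $\mathbb P_0$ be the law obtained by redrawing $T$ from $\mu$. By (14), $D(\mathbb P\|\mathbb P_0)=o(H_S)$.

Fix the observations and a set $U\subseteq\Lambda$. Any two supports in $\mathcal B$ with $T\cap\Lambda=U$ share at least $aK_S$ indices. By the definition of $\mathcal G$, the total $\mu$-mass of these supports is at most $e^{-a\alpha H_S/2}$. Summing over $U$ gives
$$\mathbb P_0(\mathcal B)\le2^{CK_S}e^{-a\alpha H_S/2}\le e^{-cH_S}.$$
By data processing,
$$\mathbb P(\mathcal B)\le\frac{D(\mathbb P\|\mathbb P_0)+\log2}{\log(1/\mathbb P_0(\mathcal B))}\to0 .$$
Hence (15) fails w.h.p. ∎

*Remark 2.* For data with $K_S$ entries of equal modulus, such as QPSK symbols, the two theorems give an all-or-nothing threshold at $\|x_S\|^2=\mathcal E$. A fixed factor above it, the relative error can be made arbitrarily small under every sparse interference. A fixed factor below it, some interference makes every estimator asymptotically no better than the zero vector. That interference has bounded power per measurement.

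## V. COMPARISON WITH THE SPARSE MLE AND AO

The sparse MLE of [1], with its constraint set closed, is
$$\mathcal P_B:\quad\min_{z_S\in\Sigma_S,\ z_I\in\Sigma_I}\|y-\Phi_Sz_S-\Phi_Iz_I\| .$$
By *exact AO* we mean alternating global minimization over $z_S$ and $z_I$. In [1], these subproblems are handled by CoSaMP. The results below concern settings outside the RIP and initialization assumptions made there.

We will use the following bound. Let a vector $v$ and a $k$-dimensional subspace $V\subset\mathbb C^M$ be independent, with one of them unitarily invariant. Then $\operatorname{dist}(v,V)^2/\|v\|^2$ has the $\mathrm{Beta}(M-k,k)$ law, so
$$\Pr\big(\operatorname{dist}(v,V)^2\le s\|v\|^2\big)\le\binom{M-1}{k-1}s^{M-k}. \tag{16}$$

When $R_S\to0$, the optimal error $\mathcal E$ is $o(M)$. The sparse MLE can lose this property once the interference support carries more than one bit per measurement.

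**Theorem 3** (A Threshold for the Sparse MLE). *Assume (1) and (2), with $R_S\to0$ and $R_I\to r$. Let $x_S^*$ be the data part of any solution of $\mathcal P_B$.*

1. *For all $\Phi_I,x_S,x_I$, w.h.p. $\|x_S^*-x_S\|^2/M\le\max\{e^r-2,0\}+o(1)$.*
2. *If $K_I=1$ and $0<E<e^r-2$, there are $\Phi_I$ and $x_I$ for which $\|x_S^*-x_S\|^2/M\to E$ in probability, for every $x_S$.*

*Proof:* Put $\mathcal J=\Phi_I\Sigma_I-\Phi_Ix_I$, which contains $0$. Let
$$d(v)=\operatorname{dist}(v,\mathcal J)/\sqrt M,\qquad\bar d(\theta)=\mathbb E\,d(\theta g),\qquad\varrho=\sqrt{1-e^{-r}},\qquad\Theta=e^{r/2}+1 .$$
For $z\in\Sigma_S$, write
$$n+\Phi_S(x_S-z)=\theta_zg_z,\qquad\theta_z=\sqrt{1+\|x_S-z\|^2/M}.$$
Each $g_z$ is standard Gaussian, and $x_S^*$ minimizes $d(\theta_zg_z)$. W.h.p., uniformly over $z\in\Sigma_S$, $v\in\mathcal J$ and $\theta\in[1,\Theta]$,
$$\frac{\|g_z\|}{\sqrt M}=1+o(1),\qquad\frac{\operatorname{Re}\langle g_z,v\rangle}{\sqrt M}\le(\varrho+o(1))\|v\|,\qquad d(\theta g_z)=\bar d(\theta)+o(1). \tag{17}$$

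To see this, fix $z$, $\theta$ and a tolerance. The first and third statements fail with probability at most $e^{-cM}$, by Gaussian concentration. The second does so by (16), because $\mathcal J$ is covered by $e^{(r+o(1))M}$ subspaces of dimension $K_I+1$. Now $g_z$ is the image of a $(2K_S+1)$-sparse unit vector under $[n,\sqrt M\Phi_S]$. Since $H_S=o(M)$, these unit vectors have nets of any fixed mesh, taken support by support, of total size $e^{o(M)}$. The same union bound shows that the matrix has norm at most $2\sqrt M$ on each such support. The statements in (17) are Lipschitz in $g_z/\sqrt M$ and $\theta$, so they extend from the nets.

Write $\theta_*,g_*$ for the values at $x_S^*$. By (17),
$$\theta_*(e^{-r/2}-o(1))\le d(\theta_*g_*)\le d(n)\le1+o(1),$$
so $\theta_*\le\Theta$. As $\theta_z$ takes every value in $[1,\Theta]$, the point $\theta_*$ minimizes both $\bar d(\theta)$ and $d(\theta g_*)$ on this interval, up to $o(1)$.

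For part 1, let $v\in\mathcal J$ be nearest to $\theta_*g_*$. The quantities $s=\operatorname{Re}\langle g_*,v\rangle/M$ and $J=\|v\|^2/M$ are bounded, and
$$d(\theta g_*)^2\le(\theta-s)^2+J-s^2+o(1),$$
with equality at $\theta_*$. Suppose that $\theta_*\ge1+\eta$ for a fixed $\eta>0$. Near-minimality then forces $s\ge\theta_*-o(1)$. We also have $J-s^2\le1+o(1)$, and (17) gives $s^2\le\varrho^2J+o(1)$. Hence $s^2\le e^r-1+o(1)$, and so $\theta_*^2-1\le e^r-2+o(1)$. Since $\eta$ is arbitrary, part 1 follows.

For part 2, put $J=(1+E)/\varrho^2$. Let $v_1=0$, and draw $v_2,\dots,v_{N_I}$ independently and uniformly from the sphere of radius $\sqrt{JM}$ in $e_1^\perp$. Let $\Phi_I$ have the columns $e_1+v_l/M$, and let the interference be $Me_1$.

Each column makes an angle $O(M^{-1/2})$ with $e_1$. Let $\Pi$ be the projection onto $e_1^\perp$. For $\|v\|=O(\sqrt M)$, it follows that
$$\sqrt M\,d(v)=\min_l\|\Pi v-v_l\|+O(1).$$
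A spherical cap of real correlation $s\in(0,1)$ has measure $(1-s^2)^{M+o(M)}$. So the largest real correlation of $\Pi g$ with $v_2,\dots,v_{N_I}$ tends to $\varrho$ in probability. Fix a sequence of dictionaries for which this holds. Then, uniformly on $[1,\Theta]$,
$$\bar d(\theta)^2\to\min\Big\{\theta^2,\ \big(\theta-\sqrt{1+E}\big)^2+\frac{1+E}{e^r-1}\Big\}.$$
Since $1+E<e^r-1$, the unique minimizer is $\sqrt{1+E}$. Therefore $\theta_*^2-1\to E$. ∎

The dictionary in part 2 is exponentially large and highly coherent. A data error enlarges the apparent noise, which moves it closer to the false interference points. The sparse MLE therefore prefers to make the error. Inequality (9) rules out this behavior for RW-SMLE.

AO can fail even for a Gaussian dictionary. The proof adapts the overlap gap argument of [17] to steps that replace an entire block.

**Theorem 4** (Failure of Exact AO from Zero). *Assume (1) and (2), with $\Phi_I$ Gaussian and $R_\ell\to r_\ell>0$. Let each $x_\ell$ be deterministic, with $K_\ell$ nonzero entries of equal modulus and $\|x_\ell\|^2=MP_\ell$ for fixed $P_\ell>0$. Suppose that*
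$$p_\ell:=\frac{P_\ell}{1+P_S+P_I}<1-e^{-r_\ell},\qquad\ell\in\{S,I\}. \tag{18}$$
*Then, w.h.p., exact AO started from $x_I^{(0)}=0$ satisfies*
$$\inf_{i\ge1}\|x_S^{(i)}-x_S\|^2\ge(1-o(1))\|x_S\|^2 .$$

*Proof:* Write $\Phi=[\Phi_S,\Phi_I]$ and $x=(x_S,x_I)$. For a feasible $z=(z_S,z_I)$, let $a$ and $b$ be the fractions of the two true supports contained in its support. Define
$$\mathcal L(z)=\log\frac{\|y-\Phi z\|^2}{M(1+P_S+P_I)},\qquad F(a,b)=\log(1-ap_S-bp_I)+ar_S+br_I .$$
Fix the support of $z$, and let $U$ be its intersection with the true support. The vector $y-\Phi x_U$ is independent of the columns used by $z$. It is Gaussian with variance $(1+P_S+P_I)(1-ap_S-bp_I)$, and its norm concentrates simultaneously for all $e^{o(M)}$ choices of $U$. For each $U$, there are at most $e^{M((1-a)r_S+(1-b)r_I+o(1))}$ supports. By (16) and a union bound, w.h.p. every feasible $z$ satisfies
$$\mathcal L(z)\ge F(a,b)-r_S-r_I\mathbf 1\{z_I\ne0\}-o(1). \tag{19}$$

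Next consider an exact step in block $\ell$ whose target vector is independent of that block's columns outside the true support. Split these columns into $K_\ell$ groups of size $\lfloor N_\ell/K_\ell\rfloor-1$. For each group in turn, subtract from the residual its projection onto the best column. The decreases in log energy are independent. Each is the maximum over the group of independent exponential variables of mean $1/(M-1)$. Their sum has mean $r_\ell+o(1)$ and variance $O(K_\ell/M^2)$. The exact step does at least as well.

This argument applies to each of the first two half-steps. Thus $\mathcal L\le-r_S+o(1)$ after the first, and $\mathcal L\le-r_S-r_I+o(1)$ after the second. The objective never increases. By (19), all iterates therefore satisfy $F(a,b)\le o(1)$.

The function $F$ is continuous and concave on $[0,1]^2$, with $F(0,0)=0$. By (18), $F(1,0)$ and $F(0,1)$ are positive, so $F>0$ whenever $0<a+b\le1$. For every small $\eta>0$, compactness gives a positive lower bound for $F$ on $\eta\le a+b\le1+\eta$. No iterate lies in this band.

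The sum $a+b$ starts at zero, and a half-step changes it by at most one. It therefore stays below $\eta$ forever. Hence every data iterate has squared error at least $(1-\eta)\|x_S\|^2$. ∎

*Remark 3.* Put $q_\ell=e^{-r_\ell}$. The optimal error per measurement is $(1-q_S)/(q_Sq_I)$. If $q_S+q_I>1$, Theorem 4 shows that the worst-case error per measurement of exact AO from zero is at least $(1-q_S)/(q_S+q_I-1)$, which is strictly larger. If $q_S+q_I\le1$, condition (18) allows arbitrarily large $P_S$, and this worst-case error is unbounded.

## VI. CONCLUSION

For a Gaussian data matrix in the regime (2), the worst sparse interference that is independent of the data matrix and the noise multiplies the noise power by $(N_I/K_I)^{K_I/M}$. No condition on its dictionary or its power is needed. A reweighted likelihood estimator attains the resulting error, and a Gaussian dictionary shows that it cannot be improved. The sparse MLE and exact AO from zero can both be far from this limit. We leave open the cost under linear sparsity, and the smallest cost attainable in polynomial time.
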